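# On the Kullback–Leibler Property Away From the True Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems use the Kullback–Leibler property of a prior only at the true density $f_0$. We ask what is gained when it also holds at false densities. We consider Bayes factors against rivals weakly separated from $f_0$, and finite decision problems with bounded, weakly continuous utilities and a unique best action. The property at $f_0$ alone guarantees no moment of the time of the last error. The property throughout an $L^p$ ball about $f_0$ guarantees moments up to order exactly $1/(p-1)$, and throughout an entropy ball it guarantees an exponential tail. For bounded $f_0$ on $[0,1]$, a capped version of the property at all densities implies a large deviation principle for the expected posterior, with rate $-2\log\int\sqrt{ff_0}$ whatever the prior. Under a mild condition on the utilities, this rate gives the exact worst-case error exponent of Bayes decisions. No lower bound on prior mass is assumed.

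## 1. INTRODUCTION

Since Schwartz (1965), the large sample theory of nonparametric Bayes procedures has rested on a support condition. Write $D(g\|f)=\int g\log(g/f)$. A prior $\Pi$ on densities has the *Kullback–Leibler property at $g$* if

$$\Pi\{f: D(g\|f)<\varepsilon\}>0\quad\text{for all }\varepsilon>0 .$$

Walker, Damien, and Lenk (2004) recommended priors that have this property at every $g$. They showed, under regularity conditions, that Bayes factors, decisions, and averaged predictive densities then eventually behave well. Their proofs use the property at the true density $f_0$ alone. It is requested elsewhere only because $f_0$ is unknown.

In this article we ask whether the property at false densities does anything for a statistician whose data come from $f_0$. One might expect not, since the property says only which sets are null. It turns out to control how long "eventually" can be.

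Some care is needed, because no prior has the property at literally every density. If $A=\{f:D(g\|f)<1\}$ has positive mass, then the prior mean $\tilde f$ satisfies $D(g\|\tilde f)\le 1-\log\Pi(A)$, and there is always a $g$ with $D(g\|\tilde f)=\infty$. We therefore work with classes of densities, and later with a capped version of the property that can hold everywhere. The findings are as follows.

1. Let $T$ be the last sample size at which the Bayes factor fails to favor $\Pi$ over a rival that is weakly separated from $f_0$. The property at $f_0$ alone guarantees no moment of $T$. The property throughout an $L^p$ ball about $f_0$, $1<p<\infty$, guarantees $ET^{1/(p-1)}<\infty$ and no higher moment. The property throughout $\{g:D(g\|f_0)\le\eta\}$ guarantees an exponential tail. These are cases of a necessary and sufficient condition proved in Section 2.

2. If $f_0$ is a bounded density on $[0,1]$ and $\Pi$ has the capped property, then the expected posterior obeys a large deviation principle in the weak topology. Its rate, $-2\log\int\sqrt{ff_0}$, does not depend on $\Pi$. This is proved in Section 3.

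3. Point 1 also holds for finite decision problems with bounded, weakly continuous utilities and a unique best action. In the setting of point 2, the rate found there bounds the probability of a wrong decision. Under a mild condition on the utilities, the bound is attained by a prior with the same null sets as $\Pi$. See Section 4.

4. The guarantees in point 1 extend to the averaged predictive density in the Hellinger distance. See Section 5.

Existing tail bounds for marginal likelihoods require prior mass on densities for which $\log(f_0/f)$ has a second or higher moment (Ghosal, Ghosh, and van der Vaart 2000; Ghosal and van der Vaart 2007) or an exponential moment (Shen and Wasserman 2001). Our strongest conclusions hold for some priors that give all such sets probability 0. The closest work on point 2 concerns particular models. Ganesh and O'Connell (2000) proved a large deviation principle for the Dirichlet process posterior, and Feng (2025) proved one for its expectation. Hart and Rinott (2022) found the asymptotics of the expected posterior in one-parameter exponential families.

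We now fix notation. The observations $X_1,X_2,\ldots$ are independent with Lebesgue density $f_0$ on the real line, and $P$ and $E$ refer to their law. A density $f$ has distribution $F$, and $F\phi=\int\phi\,dF$. Priors are Borel measures for the $L^1$ norm, and $f(x)$ is taken jointly measurable. Put

$$f^{(n)}=\prod_{i=1}^n f(X_i),\qquad m_n(A)=\int_A f^{(n)}\,\Pi(df).$$

Let $m_n$ be the integral over all densities, $I_n=m_n/f_0^{(n)}$, and $\Pi^n(A)=m_n(A)/m_n$. We set $\log^+(h/f)=0$ where $h=0$. Because $\int g\log^+(f/g)\le\int(f-g)^+$, Pinsker's inequality gives

$$\int g\log^+(g/f)\le D(g\|f)+\{D(g\|f)/2\}^{1/2}.\tag{1}$$

A class of densities is *$\sigma$-convex* if it is closed under countable mixtures. A random time $T$ has an *exponential tail* if $P(T\ge n)\le Ce^{-cn}$ for some $c,C>0$.

## 2. BAYES FACTORS

We begin with a lower bound for the marginal likelihood. For a density $h$ and a set $B$ with $\Pi(B)>0$, Jensen's inequality gives the familiar bound

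$$m_n\ge\Pi(B)\,h^{(n)}\exp\Big\{-\sum_{i=1}^n u(X_i)\Big\},\qquad u=\frac1{\Pi(B)}\int_B\log^+\frac hf\;\Pi(df).\tag{2}$$

The task is to choose $B$ so that $u$ has light tails. Put $Z_g(f)=\int g\log^+(h/f)$, which is linear in $g$. The following lemma is a form of the factorization theorem of Nikishin (1970). Its proof follows Yan (1980) and Brannath and Schachermayer (1999).

**Lemma 1.** Let $\mathcal G$ be $\sigma$-convex. There is a $g^*\in\mathcal G$ such that every set $A$ with $\Pi(A\cap\{Z_{g^*}<\infty\})>0$ contains a set $B$ with $\Pi(B)>0$ and $\sup_{g\in\mathcal G}\int_BZ_g\,d\Pi<\infty$.

**Proof.** Call $B$ *good* if this supremum is finite. Take a countable union of good sets having the largest possible probability, and let $U$ be its complement. Every good subset of $U$ is null. It suffices to find $g^*$ with $Z_{g^*}=\infty$ almost everywhere on $U$, and we may assume that $\Pi(U)>0$.

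Let $\mathcal K$ be the convex set of $Y\in L^1(U,\Pi)$ with $Y\le Z_g$ for some $g\in\mathcal G$. Suppose that a constant $c$ is outside its closure. The Hahn–Banach theorem gives a bounded, nonzero $w$ with $\sup_{\mathcal K}\int_U wY\,d\Pi<c\int_U w\,d\Pi$. Because $\mathcal K$ contains all nonpositive integrable functions, $w\ge0$. Taking $Y=Z_g\wedge k$ and letting $k\to\infty$ shows that $\sup_g\int_U wZ_g\,d\Pi<\infty$. Then $\{w>\eta\}$ is good and not null for small $\eta>0$, a contradiction.

Hence every constant is in the closure of $\mathcal K$, and there are $g_k\in\mathcal G$ with $\Pi(U\cap\{Z_{g_k}<4^k\})<2^{-k}$. By the Borel–Cantelli lemma, $g^*=\sum_{k\ge1}2^{-k}g_k$ is as required. ∎

Associate with $\mathcal G$ the class of functions

$$\mathcal G^\circ=\Big\{u\ge0:\ \sup_{g\in\mathcal G}\int gu<\infty\Big\}.$$

**Theorem 1.** Let $\mathcal G$ be $\sigma$-convex and contain $f_0$, and let $\Pi$ have the Kullback–Leibler property at every member of $\mathcal G$. For each $\varepsilon>0$ there are $c>0$ and $u\in\mathcal G^\circ$ with $F_0u<\varepsilon$ such that, almost surely,

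$$I_n\ge c\exp\Big\{-\sum_{i=1}^n u(X_i)\Big\}\quad\text{for all }n.$$

**Proof.** Take $h=f_0$, let $g^*$ be given by Lemma 1, and put $g=(1-\beta)f_0+\beta g^*\in\mathcal G$, where $0<\beta<1$. Since $f_0\le g/(1-\beta)$, inequality (1) shows that on $A=\{f:D(g\|f)<\eta\}$,

$$(1-\beta)Z_{f_0}+\beta Z_{g^*}=Z_g\le\eta+(\eta/2)^{1/2}-\log(1-\beta).$$

For small $\beta$ and $\eta$, therefore, $Z_{f_0}<\varepsilon$ and $Z_{g^*}<\infty$ on $A$. Also $\Pi(A)>0$. Apply (2) to the subset $B$ supplied by Lemma 1. Fubini's theorem gives $F_0u<\varepsilon$ and $u\in\mathcal G^\circ$. ∎

Call a rival prior $\Pi_2$ *separated* if it gives probability 0 to some weak neighborhood of $F_0$. Let $B_n$ be the Bayes factor of $\Pi$ against $\Pi_2$, and let $T=\sup\{n:B_n\le1\}$, with $\sup\emptyset=0$. Consider the following conditions on $\mathcal G$, where $r>0$:

- $(M_r)$: every $u\in\mathcal G^\circ$ has $F_0u^{r+1}<\infty$.
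- $(M_{\exp})$: every $u\in\mathcal G^\circ$ has $F_0e^{\lambda u}<\infty$ for some $\lambda>0$.

**Theorem 2.** Let $\mathcal G$ be $\sigma$-convex and contain $f_0$, with $D(g\|f_0)<\infty$ for each $g\in\mathcal G$. Then $ET^r<\infty$ for every $\Pi$ with the Kullback–Leibler property throughout $\mathcal G$ and every separated $\Pi_2$ if and only if $(M_r)$ holds. Likewise, $T$ has an exponential tail for all such pairs if and only if $(M_{\exp})$ holds.

**Proof.** *Sufficiency.* Let $T_\varepsilon=\sup\{n:I_n\le e^{-n\varepsilon}\}$, and take $u$ from Theorem 1 with $F_0u<\varepsilon/3$. Write $\bar u_n=n^{-1}\sum_{i\le n}u(X_i)$. For large $n$, the event $I_n\le e^{-n\varepsilon}$ forces $\bar u_n-F_0u>\varepsilon/3$. By Baum and Katz (1965), $F_0u^{r+1}<\infty$ implies

$$\sum_n n^{r-1}P\Big(\sup_{k\ge n}|\bar u_k-F_0u|>\varepsilon/3\Big)<\infty .$$

Thus $(M_r)$ gives $ET_\varepsilon^r<\infty$ for every $\varepsilon>0$. Under $(M_{\exp})$, Chernoff's inequality gives $T_\varepsilon$ an exponential tail.

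If $W$ lies outside a weak neighborhood of $F_0$, then there are exponentially consistent tests of $F_0$ against $W$ (Schwartz 1965). With Markov's inequality, they give $c,C>0$ such that, for any prior,

$$P\{m_n(W)>e^{-cn}f_0^{(n)}\}\le Ce^{-cn}.\tag{3}$$

Apply (3) to $\Pi_2$. It follows that $T$ is at most the maximum of $T_c$ and a time with an exponential tail.

*Necessity.* Given $u\in\mathcal G^\circ$, let $s=f_0e^{-u}/z$, where $z$ is the normalizing constant. Then $D(g\|s)<\infty$ for all $g\in\mathcal G$. Define a prior $\Pi_s$ as follows. Choose $j\ge1$ with probability $2^{-j}$, cut the line into $2^j$ intervals of equal probability under $s$, draw $(w_k)$ uniformly from the simplex, and put $f=2^jw_ks$ on the $k$th interval. The prior mean is $s$.

If $g_j$ is the density obtained by taking for $w_k$ the $G$-probabilities of the intervals, then $D(g\|g_j)=D(g\|s)-D(g_j\|s)\to0$ by martingale convergence. Moreover, $D(g\|f)$ is continuous in $(w_k)$ at these weights. So $\Pi=\Pi_s$ has the Kullback–Leibler property throughout $\mathcal G$.

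Let $p_n=P\{u(X_1)>2n\}$ and $A_n=\{\max_{i\le n}u(X_i)>2n\}$. Since $F_0u<\infty$, we have $np_n\to0$ and $P(A_n)=\{1+o(1)\}np_n$. Also $E(I_n\mid X_i)\le s(X_i)/f_0(X_i)=e^{-u(X_i)}/z$, so

$$P(A_n,\ I_n>e^{-n})\le e^n\,np_n\,e^{-2n}/z .$$

Hence, for large $n$,

$$P(I_n\le e^{-n})\ge np_n/2 .\tag{4}$$

Let $\Pi_2$ be a point mass at a density $f_1\ne f_0$ with $f_1\ge f_0/2$. On the event in (4), $B_n\le(2/e)^n$. If $ET^r<\infty$, then $\sum n^rp_n<\infty$, that is, $F_0u^{r+1}<\infty$. If $T$ has an exponential tail, then so does $u(X_1)$. ∎

**Corollary 1.** Fix $\eta>0$, and consider separated rivals.

(a) The Kullback–Leibler property throughout $\{g:D(g\|f_0)\le\eta\}$ guarantees that $T$ has an exponential tail.

(b) For $1<p<\infty$, the property throughout $\{g:G\ll F_0,\ F_0(g/f_0)^p\le1+\eta\}$ guarantees $ET^r<\infty$ if and only if $r\le1/(p-1)$.

(c) The property at $f_0$ alone guarantees $ET^r<\infty$ for no $r>0$.

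**Proof.** All three classes satisfy the hypotheses of Theorem 2.

For (a), let $u\in\mathcal G^\circ$ have $\sup_{\mathcal G}\int gu\le C$, with $C>0$. If $D=D(g\|f_0)<\infty$ and $\beta=\eta/(\eta+D)$, then $(1-\beta)f_0+\beta g\in\mathcal G$. Thus $\lambda\int gu\le\eta+D$, where $\lambda=\eta/C$. Taking $g\propto f_0e^{\lambda(u\wedge k)}$ gives $\log F_0e^{\lambda(u\wedge k)}\le\eta$. Let $k\to\infty$.

For (b), if $w\ge0$ is in $L^p(F_0)$ and $F_0w=1$, then $(1-\beta+\beta w)f_0\in\mathcal G$ for small $\beta$. By Hölder's inequality and its converse, $\mathcal G^\circ$ consists of the nonnegative members of $L^{p/(p-1)}(F_0)$. In (c), it consists of those of $L^1(F_0)$. The claims follow because $F_0$ has no atoms. ∎

## 3. POSTERIOR PROBABILITIES

Corollary 1(a) gives an exponential rate, but the exponent can be arbitrarily small (see Example 2). To obtain a definite exponent, we extend the property to densities of infinite entropy. In this section the sample space is $[0,1]$.

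Say that $\Pi$ has the *capped Kullback–Leibler property* if, for every density $g$,

$$\Pi\Big\{f:\int g\log^+\frac{g\wedge M}{f}<\varepsilon\Big\}>0\quad\text{for all }M,\varepsilon>0.\tag{5}$$

When $\int g\log g<\infty$, condition (5) is equivalent to the Kullback–Leibler property at $g$. One direction follows from (1). The other holds because $D(g\|f)$ exceeds the integral in (5) by at most $\int g\log^+(g/M)$, which tends to 0 as $M\to\infty$. Standard priors satisfy (5) at all densities (see Example 3).

**Lemma 2.** If $\Pi$ has the capped property, then for every bounded density $h$ and every $\varepsilon>0$,

$$n^{-1}\log P\big(m_n<e^{-n\varepsilon}h^{(n)}\big)\to-\infty .$$

**Proof.** We first show that $\Pi(Z_g<\eta)>0$ for every density $g$ and every $\eta>0$. Let $g'=g\,1\{g>Lh>0\}$ and $\tau=\int g'$, so that $\tau\to0$ as $L\to\infty$. Consider the density $q=(Lh+g')/(L+\tau)$, and let $M=\sup h$. We have $g\le(L+\tau)q$ where $h>0$, and $h\le(1+\tau/L)(q\wedge M)$. Hence

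$$Z_g(f)\le(L+\tau)\int q\log^+\frac{q\wedge M}{f}+\tau(1+\tau/L).$$

Choose $L$ large, and then apply (5) at $q$.

Next let $\mathcal U$ be the set of bounded $u\ge0$ for which there is a $c>0$ with $m_n\ge c\,h^{(n)}\exp\{-\sum_{i\le n}u(X_i)\}$ almost surely for all $n$. Taking geometric means of these inequalities shows that $\mathcal U$ is convex. Apply Lemma 1 to the class of all densities. For any $g$, the set $A=\{Z_g+Z_{g^*}<\eta\}$ has positive mass, by the first step applied to $(g+g^*)/2$. The resulting $u$ in (2) has uniformly bounded integrals against all densities, so it is essentially bounded. It also has $\int gu<\eta$. Therefore,

$$\inf_{u\in\mathcal U}\int gu=0\quad\text{for every density }g .$$

Finally, fix $R>0$. The set $K=\{g:D(g\|f_0)\le R\}$ is convex, closed, and uniformly integrable, and so is weakly compact in $L^1$. The minimax theorem (Sion 1958) gives $\inf_{\mathcal U}\sup_K\int gu=\sup_K\inf_{\mathcal U}\int gu=0$. Choose $u\in\mathcal U$ with $\sup_K\int gu<\varepsilon/2$. Sanov's bound for convex sets (Csiszár 1984) yields

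$$P(\bar u_n\ge\varepsilon/2)\le\exp\Big[-n\inf\Big\{D(g\|f_0):\int gu\ge\varepsilon/2\Big\}\Big]\le e^{-nR}.$$

Outside this event, $m_n\ge e^{-n\varepsilon}h^{(n)}$ for large $n$. As $R$ is arbitrary, the lemma follows. ∎

For $t>0$ and a distribution $F$ whose absolutely continuous part has density $f$, define

$$J_t(F)=-(1+t)\log\int f_0^{1-\alpha}f^{\alpha},\qquad\alpha=\frac t{1+t}.$$

This is the Rényi divergence of order $\alpha$. Write $J_t(A)$ for its infimum over $A$, and put $J=J_1$, so that $J(F)=-2\log\int\sqrt{ff_0}$.

**Theorem 3.** Let $f_0$ be a bounded density on $[0,1]$, let $\Pi$ have the capped property, and let $0<t\le1$. For every weakly closed set $W$ and weakly open set $V$ of distributions on $[0,1]$,

$$\limsup_n n^{-1}\log E\{\Pi^n(W)^t\}\le-J_t(W),\qquad \liminf_n n^{-1}\log E\{\Pi^n(V)^t\}\ge-J_t(V).$$

**Proof.** We use a known variational formula (see Birrell et al. 2021): for all $t>0$,

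$$e^{-J_t(F)}=\inf_\psi\,(F_0\psi^{-t})(F\psi)^t,\tag{6}$$

where $\psi$ ranges over positive continuous functions. To verify it, note that Hölder's inequality gives "$\le$". Let $p$ and $q$ be the densities of $F_0$ and $F$ with respect to $\mu=F_0+F$, and take $\psi=\{(p+\eta)/(q+\eta)\}^{1-\alpha}$. Both $F_0\psi^{-t}$ and $F\psi$ are at most $\int(p+\eta)^{1-\alpha}(q+\eta)^\alpha d\mu$. Approximating $\psi$ in $L^1(\mu)$ by continuous functions with the same bounds, and letting $\eta\to0$, gives "$\ge$". In particular, $J_t$ is weakly lower semicontinuous.

*Upper bound.* Let $b<J_t(W)$. By (6), the compact set $W$ is covered by finitely many open sets of the form $O=\{F:(F_0\psi^{-t})(F\psi)^t<e^{-b}\}$. It suffices to treat one of them. Put $z=F_0\psi^{-t}$ and $h=f_0\psi^{-t}/z$, a bounded density. Since $t\le1$, Jensen's inequality gives

$$E\Big[\Big\{\frac{m_n(O)}{h^{(n)}}\Big\}^t\Big]=z^n\int h^{(n)}\Big\{\frac{m_n(O)\psi^{(n)}}{h^{(n)}}\Big\}^t\le z^n\Big\{\int_O(F\psi)^n\,\Pi(df)\Big\}^t\le e^{-nb}.$$

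Consequently,

$$E\{\Pi^n(O)^t\}\le e^{-n(b-\varepsilon)}+P\big(m_n<e^{-n\varepsilon}h^{(n)}\big).$$

Apply Lemma 2, and let $\varepsilon\downarrow0$ and $b\uparrow J_t(W)$.

*Lower bound.* Call a density *regular* if it is bounded and bounded away from 0. The infimum $J_t(V)$ may be taken over regular densities. Indeed, given $F\in V$, truncate $f$ at height $k$ and spread the excess uniformly, replace the singular part by its histogram on $k$ equal bins, and mix with the uniform density with weight $1/k$. The resulting regular densities converge weakly to $F$ and are at least $(1-1/k)(f\wedge k)$. So the limit superior of their $J_t$ values is at most $J_t(F)$.

Fix a regular $f_*$ in $V$, and let $g\propto f_0^{1-\alpha}f_*^\alpha$. Then $g/f_*$ is bounded. For small $\eta$, the set $B=\{f:D(f_*\|f)<\eta\}$ lies in $V$ and has positive mass, and by (1) its members satisfy $\int g\log^+(f_*/f)<\varepsilon$. The bound (2), with $h=f_*$, holds for $m_n(B)$. By the law of large numbers and Markov's inequality, for data drawn from $g$,

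$$m_n(V)\ge e^{-n\varepsilon}f_*^{(n)}\quad\text{and}\quad m_n\le e^{n\varepsilon}g^{(n)}$$

with probability tending to 1. Since $(f_0/g)(f_*/g)^t=e^{-J_t(F_*)}$ wherever $g>0$, a change of measure gives

$$E\{\Pi^n(V)^t\}\ge\{1-o(1)\}\exp\{-nJ_t(F_*)-2nt\varepsilon\}.\qquad∎$$

For Bayes factors, apply Theorem 3 to the prior $(\Pi+\Pi_2)/2$. Under its hypotheses, any rival concentrated on a weakly closed set $W$ satisfies

$$P(B_n\le1)\le\exp\{-nJ(W)+o(n)\}.\tag{7}$$

## 4. BAYESIAN DECISION THEORY

Here a *decision problem* has finitely many actions $a$, and utilities $v(a,F)\in[0,1]$ that are weakly continuous in $F$. We assume that $v(\cdot,F_0)$ has a unique maximizer $a_0$. An *error* occurs at time $n$ if some other action maximizes $U_n(a)=\int v(a,F)\,\Pi^n(df)$. For $0\le\eta\le1$, define the closed set

$$W_\eta=\Big\{F:\max_{a\ne a_0}v(a,F)\ge v(a_0,F)-\eta\Big\}.$$

For $a\ne a_0$ we have $U_n(a_0)-U_n(a)\ge\eta-2\Pi^n(W_\eta)$. Hence

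$$\text{an error at time }n\text{ implies }\Pi^n(W_\eta)\ge\eta/2.\tag{8}$$

**Theorem 4.** Theorem 2 and Corollary 1 remain true when separated rivals are replaced by decision problems and $T$ is the time of the last error.

**Proof.** For small $\eta>0$, $F_0\notin W_\eta$. By (3), $\Pi^n(W_\eta)\le e^{-cn/2}$ once $n$ exceeds both $T_{c/2}$ and a time with an exponential tail. Sufficiency follows from (8).

For necessity, use the equal mixture of $\Pi_s$ and the point mass at $f_1$ from the proof of Theorem 2. Choose a continuous $\phi$ with values in $[0,1]$ and $F_1\phi>F_0\phi$. Let $v(1,F)=F\phi$ and $v(0,F)=(F_0\phi+F_1\phi)/2$. On the event in (4), the posterior probability of $f_1$ is at least $1-(2/e)^n$, so the wrong action 1 is chosen when $n$ is large. Conclude as before. ∎

We now determine the exponent. Let $W=W_0$, and let $V$ be the open set of $F$ for which some action is strictly better than $a_0$. Let $e_n(\Pi)$ be the probability of an error at time $n$.

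**Theorem 5.** Let $f_0$ be a bounded density on $[0,1]$, let $\Pi$ have the capped property, and fix a decision problem.

(a) We have $\limsup_n n^{-1}\log e_n(\Pi)\le-J(W)<0$.

(b) There is a prior $\Lambda\ll\Pi$ such that, for every $0<\gamma<1$, the prior $\Pi'=(1-\gamma)\Pi+\gamma\Lambda$ satisfies $\liminf_n n^{-1}\log e_n(\Pi')\ge-J(V)$.

In particular, if $J(V)=J(W)$, then $n^{-1}\log e_n(\Pi')\to-J(W)$.

The condition $J(V)=J(W)$ holds, for example, if the utilities are affine in $F$ and each $a\ne a_0$ is strictly better than $a_0$ at some distribution. To see this, mix a member of $W$ with a small amount of the relevant distribution.

**Proof.** By (8), Markov's inequality, and Theorem 3, the limit superior in (a) is at most $-J(W_\eta)$ for every $\eta\in(0,1]$. Compactness and lower semicontinuity give $J(W_\eta)\uparrow J(W)$ as $\eta\downarrow0$. They also give $J(W)>0$, because $J$ vanishes only at $F_0$.

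For (b) we use rapidly oscillating densities, in the spirit of Barron, Schervish, and Wasserman (1999). We may assume that $V$ is not empty. Choose $a\ne a_0$ such that $d(F)=v(a,F)-v(a_0,F)$ satisfies $J(\{d>0\})=J(V)$. Fix $\varepsilon>0$ and a regular $f_*$ with $d(F_*)>0$ and $J(F_*)\le J(V)+\varepsilon$. Let $g\propto\sqrt{f_0f_*}$, $D_0=D(g\|f_0)$, and $D_*=D(g\|f_*)$. Then $D_0+D_*=J(F_*)$.

Let $S_n$ be the set of samples for which $g^{(n)}>0$ and

$$m_n\le e^{n\varepsilon}g^{(n)},\qquad f_*^{(n)}\ge e^{-n(D_*+\varepsilon)}g^{(n)},\qquad f_0^{(n)}\ge e^{-n(D_0+\varepsilon)}g^{(n)}.$$

Its probability under $g$ tends to 1. So $P(S_n)\ge e^{-n(D_0+\varepsilon)}/2$ for all large $n$. Fix such an $n$.

Put $b=e^{-(D_*+3\varepsilon)}$. Let $C_k$ be the set of $x$ for which the fractional part of $kx$ is less than $b$, and let $q_k=f_*1_{C_k}/F_*(C_k)$. The indicator of $C_k^n$ is a rescaled periodic function on $[0,1]^n$, so it converges weak-star to its mean $b^n$ as $k\to\infty$. Similarly, $F_*(C_k)\to b$ and $Q_k\to F_*$ weakly. We can therefore choose $k$, depending on $n$, such that

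$$d(Q_k)>d(F_*)/2,\qquad F_*(C_k)^n\le2b^n,\qquad P(S_n\cap C_k^n)\ge b^nP(S_n)/2 .$$

On $S_n\cap C_k^n$, the likelihood $q_k^{(n)}$ is positive, and

$$q_k^{(n)}\ge f_*^{(n)}/(2b^n)\ge e^{2n\varepsilon}g^{(n)}/2\ge e^{n\varepsilon}m_n/2 .$$

Because $q_k$ is bounded, $\Pi$ charges every $L^1$ ball about it. Let $\Lambda_n$ be $\Pi$ conditioned on such a ball, and put $m_n'=\int f^{(n)}\Lambda_n(df)$. As the radius shrinks, $m_n'\to q_k^{(n)}$ in $L^1([0,1]^n)$, and hence in $P$-probability. Choose the radius so that $d>d(F_*)/2$ on the ball, and so that $m_n'\ge q_k^{(n)}/2$ on a subset $S_n'$ of $S_n\cap C_k^n$ carrying at least half of its probability. Then

$$P(S_n')\ge\tfrac18e^{-n\{J(V)+5\varepsilon\}},\tag{9}$$

and on $S_n'$ we have $m_n'>0$ and $m_n\le4e^{-n\varepsilon}m_n'$.

Carry out this construction for each $\varepsilon=1/j$ and all sufficiently large $n$. Let $\Lambda$ be the mixture of the resulting priors, with weights proportional to $2^{-j}n^{-2}$. Under $\Pi'$, the difference $U_n(a)-U_n(a_0)$ has the sign of $\int d(F)f^{(n)}\Pi'(df)$. Now $d\ge-1$ everywhere, and $d>0$ on every component of $\Lambda$. So for each $j$ there is a $c_j>0$ such that, on $S_n'$,

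$$\int d(F)f^{(n)}\,\Pi'(df)\ge c_jn^{-2}m_n'-m_n\ge m_n'\,(c_jn^{-2}-4e^{-n/j}).$$

This is positive for large $n$, so an error occurs on $S_n'$. Apply (9) and let $j\to\infty$. The final assertion follows from (a), since $\Pi'$ has the capped property. ∎

The prior $\Pi'$ has the same null sets as $\Pi$ and is within $\gamma$ of it in total variation. Thus, when $J(V)=J(W)$, no further assumption about which sets receive positive mass can improve the exponent in (a).

## 5. PREDICTIVE DENSITY

Let $\hat f_n=\int f\,\Pi^n(df)$ and $f^N=N^{-1}\sum_{n=1}^N\hat f_n$, and put $H(f)=1-\int\sqrt{ff_0}$. Walker (2003) showed that the Kullback–Leibler property at $f_0$ gives $H(f^N)\to0$ almost surely. His martingale method combines with Theorem 1 as follows.

**Theorem 6.** Under the hypotheses of Theorem 1, fix $\varepsilon>0$ and let $T=\sup\{N:H(f^N)>\varepsilon\}$. Then $(M_r)$ implies $ET^r<\infty$, and $(M_{\exp})$ implies that $T$ has an exponential tail.

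**Proof.** We have $E\{(I_{n+1}/I_n)^{1/2}\mid X_1,\ldots,X_n\}=1-H(\hat f_n)\le e^{-H(\hat f_n)}$. Iterating, and using the convexity of $H$, gives $E\{I_{N+1}^{1/2}e^{NH(f^N)}\}\le1$. Therefore,

$$P\{H(f^N)>\varepsilon,\ I_{N+1}>e^{-(N+1)\varepsilon}\}\le e^{-(N-1)\varepsilon/2}.$$

So $T$ is at most the maximum of $T_\varepsilon$ and a time with an exponential tail. The bounds on $T_\varepsilon$ in the proof of Theorem 2 used only Theorem 1 and the moment conditions, and they finish the proof. ∎

## 6. ILLUSTRATIONS

The five examples below show the scope and the limits of the results.

**Example 1.** Let $f_0$ be the Student density with 3 degrees of freedom. Take the histogram prior $\Pi_s$ of Section 2, with $s$ standard normal. It has the Kullback–Leibler property at $f_0$. Let the rival be the standard Cauchy density, which exceeds $f_0/2$ everywhere. The Bayes factor eventually prefers $\Pi_s$ with probability 1. But here $u(x)\sim x^2/2$, so $p_n$ is of order $n^{-3/2}$, and (4) gives $P(B_n<1)\ge cn^{-1/2}$ for large $n$. The expected number of wrong verdicts is infinite.

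**Example 2.** Let $f_0$ be uniform on $[0,1]$ and $s(x)=(K+1)x^K$, so that $u(x)=K\log(1/x)$. Every $g$ of finite entropy has $\int g\log(1/x)<\infty$. Hence $\Pi_s$ has the Kullback–Leibler property at every density of finite entropy. Yet $p_n=e^{-2n/K}$, so against a fixed rival $f_1\ge1/2$ the error exponent is at most $2/K$. For large $K$ this violates (7). The densities of infinite entropy therefore cannot be omitted from the capped property, even when the truth is uniform.

**Example 3.** Let $\mathcal H$ be either the positive dyadic histograms or the positive continuous densities on $[0,1]$. Suppose that $\Pi\{f\ge(1-\varepsilon)h\}>0$ for all $h\in\mathcal H$ and $\varepsilon\in(0,1)$. Then $\Pi$ has the capped property. Indeed, take $h_k\in\mathcal H$ converging to $g$ almost everywhere. Then $(1-\varepsilon)h_k+\varepsilon\in\mathcal H$, and dominated convergence gives

$$\limsup_k\int g\log^+\frac{g\wedge M}{(1-\varepsilon)h_k+\varepsilon}\le-\log(1-\varepsilon).$$

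This covers dyadic histogram and Bernstein polynomial priors with unbounded order and fully supported weights. It covers exponentiated cosine series whose coefficients are independent centered normals with positive, summable standard deviations. It also covers the dyadic Pólya tree with $\mathrm{beta}(8^j,8^j)$ splits at level $j$. For that tree, Chebyshev's inequality shows that, with positive probability, every split at every sufficiently deep level $j$ is within $j^{-2}$ of $1/2$.

**Example 4.** Let $\chi(x)=x^{-1}(1-\log x)^{-2}$ on $(0,1]$, extended periodically. Draw $h$ from a histogram prior of Example 3, draw $\xi$ and $\zeta$ independently and uniformly from $(0,1)$, and put

$$f(x)\propto h(x)\exp\{-\xi\chi(x-\zeta)\}.$$

The normalizing constant is at most 1, and for every $g$ the variable $\int g(x)\chi(x-\zeta)\,dx$ has mean 1. So the capped property holds, and Theorems 3 and 5 apply. However, if $f_0$ is bounded away from 0, then almost every $f$ has $\int f_0\{\log^+(f_0/f)\}^q=\infty$ for all $q>1$. The moment neighborhoods mentioned in Section 1 all have prior probability 0.

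**Example 5.** Let $f_0$ be uniform, and take $v(1,F)=\int x\,dF$ and $v(0,F)=1/2+\theta$, with $\theta>0$ small. Put $\phi(x)=x-1/2$. Using $\psi=1-12\theta\phi/(1+t)$ in (6) for a lower bound, and $f=1+12\theta\phi$ for an upper bound, we find

$$J_t(W)=\frac{6t}{1+t}\,\theta^2+O(\theta^3).$$

In particular, $J(V)=J(W)\sim3\theta^2$ as $\theta\to0$.

For the Pólya tree of Example 3, conjugacy shows that the posterior mean probability of each fixed dyadic interval is within $O(1/n)$ of its empirical frequency, uniformly over samples. So $U_n(1)$ differs from the sample mean by $o(1)$ uniformly. By Cramér's theorem, the error exponent is asymptotic to $6\theta^2$. Theorem 5 provides an equivalent prior whose exponent is asymptotic to $3\theta^2$, and shows that no prior with the capped property has a smaller one.

Under that prior, $W$ has posterior probability at least $1/2$ on $S_n'$ for large $n$. For any $t>1$ and small enough $\theta$, we have $J_t(W)>J(V)$, so (9) shows that Theorem 3 fails at that $t$.

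## 7. DISCUSSION

The usual case for large support is ignorance of $f_0$. The results here give a second one. Mass near false densities protects the marginal likelihood against atypical samples from the true density, and it is these samples that cause late errors. Lemma 1 makes the protection uniform without any quantitative assumption.

The protection has a definite limit. In the close decision of Example 5, the capped property secures half of the exponent achieved by the sample mean. The other half depends on how the mass is distributed.

Two restrictions should be noted. The constants in Theorem 1 come from a separation argument, so the results say nothing about a given finite sample size. Also, the exact exponents have been proved only for bounded densities on a compact interval, and Examples 1 and 2 indicate that any extension to the line must take account of the tails of the prior.

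## REFERENCES

Barron, A., Schervish, M. J., and Wasserman, L. (1999), "The Consistency of Posterior Distributions in Nonparametric Problems," *The Annals of Statistics*, 27, 536–561.

Baum, L. E., and Katz, M. (1965), "Convergence Rates in the Law of Large Numbers," *Transactions of the American Mathematical Society*, 120, 108–123.

Birrell, J., Dupuis, P., Katsoulakis, M. A., Rey-Bellet, L., and Wang, J. (2021), "Variational Representations and Neural Network Estimation of Rényi Divergences," *SIAM Journal on Mathematics of Data Science*, 3, 1093–1116.

Brannath, W., and Schachermayer, W. (1999), "A Bipolar Theorem for $L^0_+(\Omega,\mathcal F,P)$," in *Séminaire de Probabilités XXXIII*, Berlin: Springer, pp. 349–354.

Csiszár, I. (1984), "Sanov Property, Generalized I-Projection and a Conditional Limit Theorem," *The Annals of Probability*, 12, 768–793.

Feng, S. (2025), "Unconditional Large Deviation Principles for Dirichlet Posterior and Bayesian Bootstrap," *The Annals of Applied Probability*, 35, 2967–2982.

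Ganesh, A. J., and O'Connell, N. (2000), "A Large-Deviation Principle for Dirichlet Posteriors," *Bernoulli*, 6, 1021–1034.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000), "Convergence Rates of Posterior Distributions," *The Annals of Statistics*, 28, 500–531.

Ghosal, S., and van der Vaart, A. W. (2007), "Convergence Rates of Posterior Distributions for Noniid Observations," *The Annals of Statistics*, 35, 192–223.

Hart, S., and Rinott, Y. (2022), "Posterior Probabilities: Nonmonotonicity, Asymptotic Rates, Log-Concavity, and Turán's Inequality," arXiv:2209.11728.

Nikishin, E. M. (1970), "Resonance Theorems and Superlinear Operators," *Russian Mathematical Surveys*, 25(6), 125–187.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

Shen, X., and Wasserman, L. (2001), "Rates of Convergence of Posterior Distributions," *The Annals of Statistics*, 29, 687–714.

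Sion, M. (1958), "On General Minimax Theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Walker, S. G. (2003), "On Sufficient Conditions for Bayesian Consistency," *Biometrika*, 90, 482–488.

Walker, S., Damien, P., and Lenk, P. (2004), "On Priors With a Kullback–Leibler Property," *Journal of the American Statistical Association*, 99, 404–408.

Yan, J.-A. (1980), "Caractérisation d'une Classe d'Ensembles Convexes de $L^1$ ou $H^1$," in *Séminaire de Probabilités XIV*, Berlin: Springer, pp. 220–222.
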